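\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\tA}{\tilde{\mathcal A}}
\newcommand{\tB}{\tilde{\mathcal B}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Xout}{\mathcal X^{\mathrm{out}}}

\begin{document}

\title[Instance Optimality of SD-TRK]
{Instance Optimality of Spectrally Damped Tensor Randomized Kaczmarz for Doubly Noisy Tensor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectrally damped tensor randomized Kaczmarz method (SD-TRK) of Lee and Choi solves t-product systems whose operator and data are both perturbed. Their error recursion suggests a trade-off between speed and noise amplification. We determine this trade-off for each individual system tensor. We first find the best constants in the recursion, both for given parameters and over all updates along the sampled row slice. We then give a matrix inequality that decides, up to constant factors, which convergence times and worst-case noise gains are attainable at given row frequencies. SD-TRK attains every pair that satisfies it. The comparison extends to steps chosen with full knowledge of the solution. If $T$ such steps, with relaxation at most one, can always reduce an error of $2\varepsilon$ to $\varepsilon$, then SD-TRK with suitable sampling and damping converges from any starting point to error at most $2\varepsilon$, with time constant $4T(1+\ln n_1)$. Here $n_1$ is the number of row slices, and the logarithm is necessary.
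\end{abstract}

\maketitle

\section{Introduction}

The Kaczmarz method \cite{K} solves a linear system by projecting onto one equation at a time. With random row selection it converges linearly on consistent systems \cite{SV}. On noisy systems it reaches an error horizon \cite{N,ZF}. The same happens when the matrix is perturbed as well \cite{B1,B2}, and recent work treats block, extended and greedy variants in this doubly noisy setting \cite{GW,ZZZ}.

Many modifications give up speed for a smaller response to noise. They include partially biased sampling \cite{NSW}, scheduled relaxation \cite{MM,W}, tail averaging \cite{EGW}, and regularized projections \cite{GHL}. Their analyses bound the error of a particular method from above, and the parameters are tuned to that bound. The lower bounds for noisy systems in \cite{N,EGW} use specially constructed matrices. Likewise, the speed--robustness theory of gradient methods in \cite{VL} concerns the worst member of a function class. These results do not say which method is best for a given operator.

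For third-order tensors under the t-product \cite{KM}, Ma and Molitor \cite{MaM} introduced the tensor randomized Kaczmarz method (TRK). A horizon for its block version appears in \cite{C}. Lee and Choi \cite{LC} added relaxation and Tikhonov damping, and called the result SD-TRK. Their main theorem is an error recursion under the doubly noisy model. They note that its constants can be pessimistic and that it does not cover frequency-dependent damping. They leave the choice of parameters open.

We replace that recursion by the best possible one, and then compare SD-TRK with other Kaczmarz methods on the same tensor. Our contributions are the following.

\begin{itemize}
\item We find the best constants in the recursion for any sampling distribution, any relaxation, and any row- and frequency-dependent damping (Theorem~\ref{thm:exact}). We also find the best recursion satisfied by any update along the sampled row slice, and show that SD-TRK attains it (Theorem~\ref{thm:best}).

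\item Our main result, Theorem~\ref{thm:main}, shows that SD-TRK is instance optimal. The competitor may choose its relaxations, averages and stopping time with knowledge of the solution. SD-TRK comes within a factor $1+c$ of its worst-case accuracy, for any $c>0$. At equal row frequencies, the time constant of SD-TRK is a constant multiple of the competitor's step count. Unrestricted row selection costs a further factor $1+\ln n_1$.

\item We show that a single damping value per row, proportional to its sampling probability, suffices. It matches the rate and horizon of every fixed step rule with bounded relaxation up to constant factors (Theorem~\ref{thm:fixed}). Examples show that neither the damping nor its dependence on the row can be dropped.
\end{itemize}

To our knowledge, the optimality statements are new even for matrices. The proofs use several known ideas. The one-step energy identities come from adaptive filtering \cite{HSK,SR}. Hiding a signal behind admissible noise is standard in optimal recovery \cite{MR}. We combine it with the variational formula for parallel sums \cite{AD}, and with randomized rounding in the manner of Nemirovski, Roos and Terlaky \cite{NRT}.

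Section~\ref{sec:pre} sets up the model and recalls the theorem of Lee and Choi. Section~\ref{sec:error} gives the sharp recursions, and Section~\ref{sec:opt} states the optimality results. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} discusses limitations. Longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
Calligraphic letters denote complex third-order tensors. Real data are discussed in Subsection~\ref{sec:real}. We write $\hat Y^{(k)}$ for the $k$-th frontal slice of $\cY$ after the unnormalized discrete Fourier transform along the third mode, and $\cY_{i::}$ for the $i$-th row slice of $\cY$. An unmarked norm is the Euclidean or spectral norm, and $x_+=\max\{x,0\}$.

\subsection{Tensor linear algebra}
The t-product $\mathcal A\cX$ has Fourier slices $\hat A^{(k)}\hat X^{(k)}$, and $\mathcal A^*$ has Fourier slices $(\hat A^{(k)})^*$ \cite{KM}. Parseval's identity reads $\|\cY\|_F^2=n_3^{-1}\sum_k\|\hat Y^{(k)}\|_F^2$.

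For $v\in\mathbb C^d$, let $[v]_k$ be the $d\times n_4\times n_3$ tensor whose Fourier transform has $\sqrt{n_3}\,v$ as the first column of slice $k$ and vanishes elsewhere. Then
\begin{equation}\label{eq:embed}
\|[v]_k\|_F=\|v\|,\qquad \mathcal A[v]_k=[\hat A^{(k)}v]_k .
\end{equation}

\subsection{The doubly noisy model}
Let $\mathcal A\cX^\star=\mathcal B$, where $\mathcal A\in\mathbb C^{n_1\times n_2\times n_3}$ and $\cX^\star\in\mathbb C^{n_2\times n_4\times n_3}$. We observe $\tA=\mathcal A+\cE_A$ and $\tB=\mathcal B+\cE_B$. The effective noise is
\[
\cN:=\cE_A\cX^\star-\cE_B=\tA\cX^\star-\tB .
\]
The tensor $\tA$ is fixed throughout, and we call $(\cX^\star,\cN)$ the \emph{input}. Every input occurs for a suitable $\cE_B$, whatever $\cE_A$ is.

Let $A_k$ be the $k$-th Fourier slice of $\tA$, let $a_{ik}$ be its $i$-th row, and put $s_{ik}=\|a_{ik}\|^2$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the minimum and maximum of $\|A_kv\|$ over all $k$ and unit vectors $v$. Given a probability vector $p$ on the rows and real weights $d_{ik}$, define
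\begin{equation}\label{eq:mu}
\mu(d_{ik}):=\min_k\ \min_{\|v\|=1}\ \sum_{i:\,p_is_{ik}>0}d_{ik}\,|a_{ik}v|^2 .
\end{equation}
\emph{Norm sampling} means $p_i=\|\tA_{i::}\|_F^2/\|\tA\|_F^2$.

\subsection{Spectrally damped TRK (SD-TRK)}
A \emph{fixed rule} is an array of step sizes $w_{ik}\ge0$. At each iteration it draws a row $i$ independently from $p$ and sets
\begin{equation}\label{eq:update}
\hat X^{t+1,(k)}=\hat X^{t,(k)}-w_{ik}\,a_{ik}^*\bigl(a_{ik}\hat X^{t,(k)}-\hat{\tilde B}^{(k)}_{i:}\bigr),\qquad k=1,\dots,n_3 .
\end{equation}
The effective relaxation is $\theta_{ik}:=w_{ik}s_{ik}$. SD-TRK is the rule
\[
w_{ik}=\frac{\omega}{s_{ik}+\lambda_{ik}},\qquad \omega\in(0,2),\quad \lambda_{ik}\ge0,
\]
with $w_{ik}=0$ if the denominator vanishes. In \cite{LC} the damping does not depend on $i$. Standard TRK has $\omega=1$ and $\lambda_{ik}=0$.

Write $\cE^t=\cX^t-\cX^\star$. We call a pair $(\rho,\eta)$ \emph{valid} if
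\begin{equation}\label{eq:rec}
\EE\bigl[\|\cE^{t+1}\|_F^2\mid\cX^t\bigr]\le\rho\,\|\cE^t\|_F^2+\eta\,\|\cN\|_F^2
\end{equation}
for every input and every value of $\cX^t$. If $\rho<1$, iteration gives
\begin{equation}\label{eq:TG}
\EE\|\cE^t\|_F^2\le\Bigl(1-\frac1T\Bigr)^t\|\cE^0\|_F^2+G\,\|\cN\|_F^2 ,
\end{equation}
with \emph{time constant} $T=1/(1-\rho)$ and \emph{gain} $G=\eta/(1-\rho)$. In this notation, the main theorem of \cite{LC} is as follows.

\begin{theorem}[{\cite[Theorem 4.2]{LC}}]\label{thm:LC}
Use norm sampling and a scalar damping $\lambda$. Suppose that $\sigma_{\min}>0$ and that $s_{ik}>0$ whenever $p_i>0$. Let $\underline p$ be the least positive $p_i$, and put
\[
g=\frac{\underline p\,\omega(2-\omega)\sigma_{\min}^2}{\sigma_{\max}^2+\lambda},\qquad
\bar\eta=\omega^2\max_{i:\,p_i>0}\sum_k\frac{s_{ik}}{(s_{ik}+\lambda)^2}.
\]
Then $\rho_\alpha=(1+\alpha)(1-g)$ and $\eta_\alpha=(1+1/\alpha)\bar\eta$ form a valid pair for each $\alpha>0$.
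\end{theorem}

Here $\rho_\alpha<1$ forces $1+1/\alpha>1/g$, and $1-\rho_\alpha\le g$. Thus the gain obtained from Theorem~\ref{thm:LC} always exceeds $\bar\eta/g^2$.

\section{Sharp Error Analysis of SD-TRK}\label{sec:error}

This section optimizes \eqref{eq:rec}, first for a given rule and then over all rules. No rank or invertibility assumption is needed.

\subsection{The best recursion for given parameters}
We start from the energy identities for one row and one frequency; compare \cite{HSK,SR}.

\begin{lemma}\label{lem:energy}
Let $a$ and $\nu$ be row vectors, let $E$ be a matrix, and let $w\ge0$. Put $\theta=w\|a\|^2$, $u=aE$, and $\Delta=\|E-wa^*(u+\nu)\|_F^2-\|E\|_F^2$. Then
\begin{align}
\Delta&=-w(2-\theta)\|u\|^2-2w(1-\theta)\operatorname{Re}\langle u,\nu\rangle+w\theta\|\nu\|^2\label{eq:e1}\\
&=w\|\nu\|^2-w\|u\|^2-w(1-\theta)\|u+\nu\|^2 .\label{eq:e2}
\end{align}
If $\theta<2$, then also
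\begin{equation}\label{eq:e3}
\Delta=\frac{w}{2-\theta}\|\nu\|^2-w(2-\theta)\Bigl\|u+\frac{1-\theta}{2-\theta}\,\nu\Bigr\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Delta=-2w\operatorname{Re}\langle u,u+\nu\rangle+w\theta\|u+\nu\|^2$, which is \eqref{eq:e1}. Expanding the squares in \eqref{eq:e2} and \eqref{eq:e3} gives \eqref{eq:e1} again.
\end{proof}

The proof of Theorem~\ref{thm:LC} applies Young's inequality to the whole error. However, the cross term in \eqref{eq:e1} involves only the part $u$ seen by the sampled row. Completing the square row by row loses nothing.

\begin{theorem}\label{thm:exact}
For a fixed rule, put $W_{ik}=p_iw_{ik}$ and $\eta_0=\max_{i,k}W_{ik}\theta_{ik}$. No pair with $\eta<\eta_0$ is valid. For $\eta>\eta_0$, the pair $(\rho,\eta)$ is valid if and only if
\begin{equation}\label{eq:kappa}
\rho\ge1-\mu(\kappa_{ik}),\qquad
\kappa_{ik}:=W_{ik}(2-\theta_{ik})-\frac{W_{ik}^2(1-\theta_{ik})^2}{\eta-W_{ik}\theta_{ik}} .
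\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The boundary case follows by a limit, since $(\rho,\eta_0)$ is valid exactly when $(\rho,\eta)$ is valid for all $\eta>\eta_0$. The theorem therefore describes all valid pairs, including those of Theorem~\ref{thm:LC}. One of them has a simple form.

\begin{cor}\label{cor:simple}
Let $\omega\in(0,2)$, and let $\lambda_{ik}>0$ whenever $p_i>0$. Then SD-TRK satisfies \eqref{eq:rec} with
\[
\rho=1-\omega(2-\omega)\,\mu\Bigl(\frac{p_i}{s_{ik}+\lambda_{ik}}\Bigr),\qquad
\eta=\max_{i,k:\,p_i>0}\frac{p_i}{\lambda_{ik}} .
\]
\end{cor}

\begin{proof}
Fix $i,k$ with $p_i>0$ and drop the indices. We have $W\theta=p\omega^2s/(s+\lambda)^2\le p\omega^2/(4\lambda)<p/\lambda$, so $\eta>\eta_0$. By \eqref{eq:kappa}, $\kappa$ is nondecreasing in $\eta$ on $(W\theta,\infty)$, and it equals $W((2-\theta)\eta-W)/(\eta-W\theta)$. At $\eta=p/\lambda$ we have $(2-\theta)\eta-W=(2-\omega)p/\lambda$. At that point,
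\begin{equation}\label{eq:ktik}
\kappa=\omega(2-\omega)\frac{p(s+\lambda)}{(s+\lambda)^2-\omega^2s\lambda}\ \ge\ \omega(2-\omega)\frac{p}{s+\lambda}.
\end{equation}
Now apply Theorem~\ref{thm:exact}.
\end{proof}

In the setting of Theorem~\ref{thm:LC}, this gives $\rho\le1-g$, because $s_{ik}\le\sigma_{\max}^2$. The factor $1+\alpha$ has disappeared. The corollary also covers the frequency-dependent algorithm used in the experiments of \cite{LC}.

\subsection{The best recursion over all row updates}
A \emph{row update} draws $i$ from $p$ and sets $\cX^{t+1}=\cX^t+\tA_{i::}^*\mathcal C$. Here $\mathcal C$ is any function of $\tA$, $i$, $\cX^t$, $\tB_{i::}$ and independent randomness. It need not be linear.

\begin{theorem}\label{thm:best}
Fix $p$ and $\eta>0$, and put $\mu_\eta=\mu(\min\{\eta,\,p_i/s_{ik}\})$.
\begin{enumerate}
\item[(i)] If $(\rho,\eta)$ is valid for some row update, then $\rho\ge1-\mu_\eta$.
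\item[(ii)] SD-TRK with $\omega=1$ and $\lambda_{ik}=(p_i/\eta-s_{ik})_+$ has the valid pair $(1-\mu_\eta,\eta)$.
\item[(iii)] SD-TRK with $\omega=\sqrt2$ and $\lambda_{ik}=p_i/\eta$ has the valid pair $(1-(2\sqrt2-2)\mu_\eta,\ \eta)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:best}. By (iii), damping that ignores the frequency already gives more than $82\%$ of the largest possible value of $1-\rho$. For $n_3=1$, norm sampling and $\eta=\|\tA\|_F^{-2}$, part (ii) is the matrix recursion of \cite{ZF,B1}.

\section{Instance Optimality of SD-TRK}\label{sec:opt}

A method may perform well over many steps without satisfying a good one-step recursion. We now compare SD-TRK with the actual errors of other methods.

\subsection{Attainable times and gains}

\begin{defi}
A pair $(T,G)$ of positive numbers is \emph{$p$-feasible} if
\begin{equation}\label{eq:feas}
\sum_{i:\,p_i>0}\Bigl(\frac{s_{ik}}{Tp_i}+\frac1G\Bigr)^{-1}a_{ik}^*a_{ik}\ \succeq\ I\qquad\text{for every }k .
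\end{equation}
\end{defi}

Feasibility is preserved when $T$ or $G$ increases. It implies $T\ge n_2$, by taking traces. It also implies $G\sigma_{\min}^2\ge1$, since each weight is at most $G$.

\begin{theorem}\label{thm:upper}
If $(T,G)$ is $p$-feasible, then SD-TRK with
\begin{equation}\label{eq:rule}
\omega=1,\qquad \lambda_{ik}=Tp_i/G
\end{equation}
satisfies \eqref{eq:TG} for every input, starting point and $t$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:feas} says that $\mu(p_i/(s_{ik}+\lambda_{ik}))\ge1/T$. By Corollary~\ref{cor:simple}, the pair $(1-1/T,\,G/T)$ is valid.
\end{proof}

Under norm sampling, Parseval's identity gives $s_{ik}/p_i\le n_3\|\tA\|_F^2$. Hence $(T,G)$ is feasible whenever $n_3\|\tA\|_F^2/T+1/G\le\sigma_{\min}^2$. If $\sigma_{\min}>0$, taking both terms equal to $\sigma_{\min}^2/2$ gives $\lambda_{ik}=n_3\|\tA_{i::}\|_F^2$ and
\begin{equation}\label{eq:explicit}
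\EE\|\cE^t\|_F^2\le\Bigl(1-\frac{\sigma_{\min}^2}{2n_3\|\tA\|_F^2}\Bigr)^t\|\cE^0\|_F^2+\frac{2\|\cN\|_F^2}{\sigma_{\min}^2}.
\end{equation}
This gain is twice that of the exact least-squares solution. It involves neither $\underline p$ nor the frequency-imbalance constant of \cite[Theorem 3.3]{LC}.

\subsection{Comparison with adaptive methods}

\begin{defi}\label{def:type}
Let $\bar\omega\in(0,2)$. A \emph{Kaczmarz-type method} with relaxation bound $\bar\omega$ builds a finite list of tensors, beginning with a fixed $\cX^0$. In each step it chooses a point in the convex hull of the list, a row $i$, and step sizes $w_{ik}\ge0$ with $w_{ik}s_{ik}\le\bar\omega$. It applies \eqref{eq:update} to that point and appends the result. Its output $\Xout$ lies in the convex hull of the final list. All choices, including when to stop, may be random and may depend on $\tA$, $\tB$ and $\cX^\star$.
\end{defi}

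This class contains TRK and SD-TRK with any parameters. It allows cyclic, reshuffled and greedy row selection, scheduled relaxation, tail averaging and early stopping. It also allows screening of suspicious rows or frequencies, as proposed in the conclusion of \cite{LC}.

\begin{theorem}\label{thm:main}
Let $T,\varepsilon,\delta,c>0$ and $\beta=\bar\omega/(2-\bar\omega)$. Suppose that a Kaczmarz-type method with relaxation bound $\bar\omega$ satisfies $\EE\|\Xout-\cX^\star\|_F\le\varepsilon$ on all inputs with
\begin{equation}\label{eq:inputs}
\|\cX^\star-\cX^0\|_F\le(1+c)\varepsilon,\qquad\|\cN\|_F\le\delta .
\end{equation}
Put $T_0=(1+1/c)^2\beta T$ and $G_0=(1+c)^2\varepsilon^2/\delta^2$.
\begin{enumerate}
\item[(i)] Suppose that on each of these inputs, the expected number of steps using row $i$ is at most $Tp_i$, for every $i$. Then $(T',G_0)$ is $p$-feasible with $T'=T_0$.
\item[(ii)] Suppose only that on each of these inputs, the expected total number of steps is at most $T$. Then $(T',G_0)$ is $p$-feasible for some $p$, with $T'=(1+\ln n_1)\,T_0$.
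\end{enumerate}
In both cases, SD-TRK with sampling $p$, $\omega=1$ and $\lambda_{ik}=T'p_i/G_0$ satisfies
\begin{equation}\label{eq:main}
\EE\|\cE^t\|_F^2\le\Bigl(1-\frac1{T'}\Bigr)^t\|\cE^0\|_F^2+(1+c)^2\varepsilon^2\,\frac{\|\cN\|_F^2}{\delta^2}
\end{equation}
for every input, starting point and $t$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its idea is that, when \eqref{eq:feas} fails, admissible noise can cancel most of the data generated by some target. What remains of the data is too small to move the iterates to that target in $T$ steps.

For $c=\bar\omega=1$, the competitor is only required to reduce an error of $2\varepsilon$ to $\varepsilon$. SD-TRK then converges from any distance to root-mean-square error at most $2\varepsilon$. Its time constant is $4T$ in case (i) and $4T(1+\ln n_1)$ in case (ii). The constants do not depend on the conditioning or scaling of $\tA$, or on $n_2,n_3,n_4$.

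\subsection{Comparison with fixed rules}
Starting from distance $R\gg\varepsilon$, the bound \eqref{eq:main} needs about $T'\ln(R^2/\varepsilon^2)$ iterations. Subsection~\ref{ex:id} shows that this logarithm cannot be avoided against general competitors. Against fixed rules, SD-TRK matches the exponential rate itself.

\begin{theorem}\label{thm:fixed}
Consider a fixed rule with sampling $p$ and $\theta_{ik}\le\bar\theta$. Suppose that, for some $C,G>0$ and $T\ge1$,
\begin{equation}\label{eq:hyp}
\EE\|\cE^t\|_F^2\le C(1-1/T)^t\|\cE^0\|_F^2+G\|\cN\|_F^2
\end{equation}
for every input, starting point and $t$. Then, with $D_k=\operatorname{diag}(p_iw_{ik})_i$,
\begin{equation}\label{eq:L}
L_k:=(A_k^*D_kA_k)^{-1}A_k^*D_k\quad\text{exists and satisfies}\quad\|L_k\|^2\le G .
\end{equation}
Moreover, $\bigl(2\bar\theta(1+1/c)T,\ (1+c)G\bigr)$ is $p$-feasible for every $c>0$.
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. Suppose, for instance, that some choice of $\omega\in(0,2)$ and frequency-dependent damping has time constant $T$ and gain $G$. Then a rule of the form \eqref{eq:rule} achieves $8T$ and $2G$.

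\subsection{Implementation}
Rule \eqref{eq:rule} changes only the damping value in \cite[Algorithm 1]{LC}, so an iteration has the same cost. There are two ways to set it. If a time constant and a gain are prescribed, \eqref{eq:rule} needs no spectral information and succeeds whenever the pair is feasible. If only $T$ is prescribed, the least feasible $G$, when one exists, can be found by bisection in \eqref{eq:feas}. This needs no estimate of the noise.

The weights in \eqref{eq:feas} are concave in $p_i$. Hence the least eigenvalue of the left side, minimized over $k$, is concave in $p$. Any maximizer at $(T',G_0)$ serves in Theorem~\ref{thm:main}(ii). This extends the optimization of sampling probabilities for consistent systems in \cite{GR}.

Under uniform sampling, \eqref{eq:rule} is a single scalar damping. For general $p$, Corollary~\ref{cor:simple} shows that the scalar $\lambda=T\underline p/G$ keeps the time constant $T$ and has gain at most $\chi G$, where $\chi=\max_ip_i/\underline p$.

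\section{Examples}\label{sec:ex}

The following examples show which features of the results are necessary.

\subsection{The identity tensor}\label{ex:id}
Let $\tA$ be the $n\times n\times n_3$ identity tensor and let $p_i=1/n$. Then $(T,G)$ is feasible exactly when $n/T+1/G\le1$. For $\omega=\lambda=1$, Theorem~\ref{thm:upper} gives $T=2n$ and $G=2$. For the same iteration, Theorem~\ref{thm:LC} has $g=1/(2n)$ and $\bar\eta=n_3/4$. It gives a time constant above $2n$ and a gain above $n_3n^2$.

One cyclic sweep of projections has error $\|\cN\|_F$ from any start. So Theorem~\ref{thm:main}(i) applies with $T=n$, $\varepsilon=\delta$, $\beta=1$ and every $c$. Feasible pairs have time constant above $n$ and gain above $1$. Letting $c\to\infty$ or $c\to0$ shows that neither $T_0$ nor $G_0$ can be multiplied by a constant smaller than one.

Under independent sampling, each row is still unused after $t$ steps with probability $(1-1/n)^t$. Thus $\EE\|\cE^t\|_F^2\ge(1-1/n)^t\|\cE^0\|_F^2$ for every fixed rule. Hence the factor $\ln(R^2/\varepsilon^2)$ is needed in comparison with a sweep.

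\subsection{Damping is necessary}
Let $(n_1,n_2,n_3)=(2,1,2)$ and $0<h<1$. Take $A_1=(1,h)^\top$ and $A_2=(h,1)^\top$. Consider undamped TRK with any $p$ and $\omega$. By symmetry, assume $p_2\ge1/2$. Then $L_1=(p_1,\,p_2/h)$, so every gain is at least $1/(4h^2)$ by \eqref{eq:L}.

With uniform sampling, the pair $(4,2)$ is feasible for every $h$. Thus SD-TRK with $\omega=\lambda=1$ has gain $2$. No choice of sampling and relaxation can replace the damping here.

\subsection{The damping must follow the sampling probabilities}
Now take $A_1=(h,h^2)^\top$ and $A_2=(h,1)^\top$, with norm sampling. Then $\chi=p_2/p_1=(1+h^4)/(2h^2)\le h^{-2}$. Let the damping depend on the frequency but not on the row, and let $\lambda$ be its value at $k=1$. For every $\omega$,
\[
\xi:=\frac{p_1w_{11}}{p_2w_{21}}=\frac{p_1}{p_2}\cdot\frac{h^4+\lambda}{h^2+\lambda}\le2h^2 .
\]
The second entry of $L_1$ is $1/(\xi+h^2)$, so every gain is at least $1/(9h^4)$. In contrast, \eqref{eq:explicit} has gain at most $2/h^2$. Row-independent damping therefore loses a factor of at least $\chi/18$.

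\subsection{The factor $\ln n_1$ is necessary}
Let $n_3=n_4=1$, and let the vectors $a_{i1}^*$ form a $1/4$-net of the unit sphere of $\mathbb C^{n_2}$. By the usual volume bound we may take $n_1\le9^{2n_2}$. Let the error $e$ satisfy $\|e\|\le2\varepsilon$, and let $\delta=\varepsilon/16$. Some row has $|a_{j1}e|\ge\frac{31}{32}\|e\|$. Hence the row $i$ with the largest residual has $|a_{i1}e|\ge\frac{31}{32}\|e\|-2\delta$. By \eqref{eq:e2}, projecting onto it leaves a squared error of at most
\[
\|e\|^2-|a_{i1}e|^2+\delta^2\le2\|e\|\bigl(\|e\|/32+2\delta\bigr)+\delta^2<\varepsilon^2 .
\]
So Theorem~\ref{thm:main}(ii) applies with $T=c=\beta=1$. Yet every feasible pair has time constant at least $n_2\ge\ln n_1/(2\ln9)$.

\section{Conclusion}\label{sec:con}

We found the best constants in the SD-TRK error recursion, and showed that \eqref{eq:feas} describes the speed--robustness trade-off of each tensor. Damping proportional to the sampling probabilities attains this trade-off. Adaptive step sizes and averaging improve it by at most constant factors, and adaptive row selection by at most a logarithmic factor in time.

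The results have limits. They concern the worst perturbation of a given norm. For random or sparse noise, averaging, screening and frequency-dependent damping may help more. Definition~\ref{def:type} excludes momentum, column operations and joint projections onto several row slices, and the constant $\beta$ diverges as $\bar\omega\to2$. Finally, optimizing $p$ can cost more than solving one system, and a cheap approximation would be useful.

\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Put $u_{ik}=a_{ik}\hat E^{t,(k)}$ and $\nu_{ik}=\hat N^{(k)}_{i:}$. The residual in \eqref{eq:update} equals $u_{ik}+\nu_{ik}$. Let $\Delta_{ik}$ be the corresponding quantity in Lemma~\ref{lem:energy}. By Parseval's identity,
\begin{equation}\label{eq:sum}
\EE\bigl[\|\cE^{t+1}\|_F^2\mid\cX^t\bigr]-\eta\|\cN\|_F^2
=\|\cE^t\|_F^2+\frac1{n_3}\sum_{i,k}\bigl(p_i\Delta_{ik}-\eta\|\nu_{ik}\|^2\bigr).
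\end{equation}
If $\cE^t=0$, the summand is $(W_{ik}\theta_{ik}-\eta)\|\nu_{ik}\|^2$. The rows $\nu_{ik}$ are arbitrary, so validity requires $\eta\ge\eta_0$.

Let $\eta>\eta_0$. Completing the square in \eqref{eq:e1} gives
\[
p_i\Delta_{ik}-\eta\|\nu_{ik}\|^2
=-\kappa_{ik}\|u_{ik}\|^2-(\eta-W_{ik}\theta_{ik})\Bigl\|\nu_{ik}+\frac{W_{ik}(1-\theta_{ik})}{\eta-W_{ik}\theta_{ik}}\,u_{ik}\Bigr\|^2 .
\]
For a given $\cE^t$, one choice of $\cN$ makes all the last squares vanish. Hence the maximum of \eqref{eq:sum} over $\cN$ is
\[
\|\cE^t\|_F^2-\frac1{n_3}\sum_{i,k}\kappa_{ik}\|a_{ik}\hat E^{t,(k)}\|^2 .
\]
Terms with $p_is_{ik}=0$ vanish. Applying \eqref{eq:mu} to each column of each slice bounds this expression by $(1-\mu(\kappa_{ik}))\|\cE^t\|_F^2$. Equality holds for $\cE^t=[v]_k$, where $(k,v)$ attains the minimum in \eqref{eq:mu}. \qed

\section{Proof of Theorem~\ref{thm:best}}\label{app:best}

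(i) Let $(k,v)$ attain $\mu_\eta$. Put $u=A_kv$ and $S=\{i:\eta s_{ik}\le p_i\}$. Let $y$ equal $u$ on $S$ and vanish elsewhere. Then
\[
\mu_\eta=\eta\|y\|^2+\sum_{i\notin S}p_i|u_i|^2/s_{ik}.
\]
Take $\cX^t=0$ and the two inputs $(\cX^\star,\cN)=\pm([v]_k,[y]_k)$. For these, $\tB=\pm[u-y]_k$.

If the sampled row $i$ is in $S$, then $\tB_{i::}=0$ for both signs. So the law of $\cX^{t+1}$ does not depend on the sign. By the parallelogram law, the expected squared error averaged over the two signs is at least $1$.

If $i\notin S$, the columns of $\hat X^{t+1,(k)}$ are multiples of $a_{ik}^*$. The squared error is then at least the squared distance from $v$ to that line, which is $1-|u_i|^2/s_{ik}$.

Averaging \eqref{eq:rec} over the signs gives $\rho+\eta\|y\|^2\ge1-\sum_{i\notin S}p_i|u_i|^2/s_{ik}$. This is $\rho\ge1-\mu_\eta$.

(ii) If $p_is_{ik}=0$, then $p_i\Delta_{ik}=0$. Otherwise $W_{ik}=\min\{\eta,p_i/s_{ik}\}$ and $\theta_{ik}\le1$. By \eqref{eq:e2}, $p_i\Delta_{ik}-\eta\|\nu_{ik}\|^2\le-W_{ik}\|u_{ik}\|^2$. Insert this in \eqref{eq:sum} and use \eqref{eq:mu}.

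(iii) As in Corollary~\ref{cor:simple}, $\eta>\eta_0$. For $p_is_{ik}>0$ put $x=\eta s_{ik}/p_i$. The equality in \eqref{eq:ktik}, with $\omega=\sqrt2$, gives
\[
\kappa_{ik}=(2\sqrt2-2)\,\eta\,\frac{1+x}{1+x^2}\ge(2\sqrt2-2)\,\eta\min\{1,1/x\}.
\]
Theorem~\ref{thm:exact} now gives the claim. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $\cZ\in\mathbb C^{n_1\times n_4\times n_3}$ define the positive semidefinite forms
\[
q_i(\cZ):=\frac1{n_3}\sum_{k:\,s_{ik}>0}\frac{\|\hat Z^{(k)}_{i:}\|^2}{s_{ik}} .
\]
We first use them to bound how far a method can move. We then construct an input on which this distance is too short.

\begin{lemma}\label{lem:move}
If a run of a Kaczmarz-type method uses the rows $i_1,\dots,i_J$, then
\[
\|\Xout-\cX^0\|_F^2\le\beta\sum_{j=1}^Jq_{i_j}(\tB-\tA\cX^0).
\]
\end{lemma}

\begin{proof}
Put $\cZ=\tB-\tA\cX^0$. Suppose that a step with row $i$ maps $\mathcal U$ to $\mathcal U'$. Slices with $s_{ik}=0$ do not change. In the other slices, apply \eqref{eq:e3} with $E=\hat U^{(k)}-\hat X^{0,(k)}$ and $\nu=-\hat Z^{(k)}_{i:}$. Since $w_{ik}/(2-\theta_{ik})\le\beta/s_{ik}$, Parseval's identity gives
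\[
\|\mathcal U'-\cX^0\|_F^2\le\|\mathcal U-\cX^0\|_F^2+\beta q_i(\cZ).
\]
By convexity, the largest squared distance from $\cX^0$ over the convex hull of the list is attained at a member of the list. It starts at $0$ and grows by at most $\beta q_i(\cZ)$ in this step.
\end{proof}

The next lemma rests on the scalar case of the variational formula for parallel sums \cite{AD}.

\begin{lemma}\label{lem:split}
Suppose that $(T,G)$ is not $p$-feasible. Then there are a frequency $k$, a unit vector $v$ and a splitting $A_kv=y+z$ such that $z_i=0$ whenever $s_{ik}=0$, and
\begin{equation}\label{eq:split}
G\|y\|^2+T\sum_{i:\,s_{ik}>0}\frac{p_i|z_i|^2}{s_{ik}}<1 .
\end{equation}
Consequently $\cV=[v]_k$ and $\cY=[y]_k$ satisfy
\[
G\|\cY\|_F^2+T\sum_ip_iq_i(\tA\cV-\cY)<1=\|\cV\|_F^2 .
\]
\end{lemma}

\begin{proof}
Choose $k$ and a unit vector $v$ that violate \eqref{eq:feas}, and let $u=A_kv$. If $p_is_{ik}>0$, put
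\[
d_i=\Bigl(\frac{s_{ik}}{Tp_i}+\frac1G\Bigr)^{-1},\qquad y_i=\frac{d_iu_i}{G},\qquad z_i=\frac{s_{ik}d_iu_i}{Tp_i}.
\]
Then $y_i+z_i=u_i$, and row $i$ contributes $d_i|u_i|^2$ to the left side of \eqref{eq:split}. For the other rows put $y_i=0$ and $z_i=u_i$. They contribute nothing, and $u_i=0$ if $s_{ik}=0$. The total is $\sum_id_i|u_i|^2<1$. The last assertion follows from \eqref{eq:embed}.
\end{proof}

For unrestricted row selection, the average over $p$ must be replaced by a maximum over the rows. We use duality and randomized rounding, following the approach of \cite{NRT}.

\begin{lemma}\label{lem:round}
Let $\ell=1+\ln n_1$, and suppose that $(\ell T,G)$ is not $p$-feasible for any $p$. Then there are tensors $\cV$ and $\cY$ with
\[
G\|\cY\|_F^2+T\max_iq_i(\tA\cV-\cY)<1=\|\cV\|_F^2 .
\]
\end{lemma}

\begin{proof}
Regard $\zeta=(\cV,\cY)$ as one complex vector, and write $Q_i=q_i(\tA\cV-\cY)$. Define Hermitian matrices $F_i$ by
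\[
\zeta^*F_i\zeta=G\|\cY\|_F^2+\ell TQ_i-\|\cV\|_F^2 .
\]
By Lemma~\ref{lem:split}, $\sum_ip_iF_i$ has a negative eigenvalue for every probability vector $p$. Let $\Sigma$ range over the positive semidefinite matrices of trace one. Both $p$ and $\Sigma$ range over compact convex sets, so the minimax theorem for bilinear functions gives
\[
\min_\Sigma\max_i\operatorname{tr}(F_i\Sigma)=\max_p\min_\Sigma\sum_ip_i\operatorname{tr}(F_i\Sigma)<0 .
\]
Let $\zeta$ be a circularly symmetric complex Gaussian vector whose covariance is a minimizing $\Sigma$. With $m=\max_i\EE Q_i$, we obtain
\begin{equation}\label{eq:dual}
G\,\EE\|\cY\|_F^2+\ell Tm<\EE\|\cV\|_F^2 .
\end{equation}

We claim that $\EE\max_iQ_i\le\ell m$. This is clear if $m=0$, so let $m>0$. After diagonalization, $Q_i/m$ has the law of $\sum_j\alpha_j\xi_j$, where the $\xi_j$ are exponential variables of mean one, $\alpha_j\ge0$ and $\sum_j\alpha_j\le1$. The function $\phi(x)=(x-\ln n_1)_+$ is convex and vanishes at $0$. Therefore
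\[
\EE\phi(Q_i/m)\le\sum_j\alpha_j\,\EE\phi(\xi_j)\le\int_{\ln n_1}^\infty e^{-x}\,dx=\frac1{n_1}.
\]
Since $\max_iQ_i/m\le\ln n_1+\sum_i\phi(Q_i/m)$, the claim follows.

By the claim and \eqref{eq:dual}, the variable $G\|\cY\|_F^2+T\max_iQ_i-\|\cV\|_F^2$ has negative mean. So it is negative for some $\zeta$. For that $\zeta$ we have $\cV\ne0$, and we divide $\zeta$ by $\|\cV\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the asserted feasibility fails. Apply Lemma~\ref{lem:split} in case (i), or Lemma~\ref{lem:round} in case (ii), with $(T_0,G_0)$ in place of $(T,G)$. We obtain $\cV$, $\cY$ and $\cZ=\tA\cV-\cY$ such that
\[
\|\cV\|_F=1,\qquad G_0\|\cY\|_F^2+T_0Q<1 .
\]
Here $Q=\sum_ip_iq_i(\cZ)$ in case (i), and $Q=\max_iq_i(\cZ)$ in case (ii).

Put $r=(1+c)\varepsilon$, and run the method on the input $\cX^\star=\cX^0+r\cV$, $\cN=r\cY$. This input satisfies \eqref{eq:inputs}, because $\|\cN\|_F<r/\sqrt{G_0}=\delta$. Its initial residual is $\tB-\tA\cX^0=r\cZ$. In either case, the assumption on the number of steps gives $\EE\sum_jq_{i_j}(\cZ)\le TQ$. By Lemma~\ref{lem:move},
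\[
\EE\|\Xout-\cX^0\|_F^2\le\beta r^2TQ<\frac{\beta r^2T}{T_0}=c^2\varepsilon^2 .
\]
The triangle inequality and Jensen's inequality give
\[
\EE\|\Xout-\cX^\star\|_F\ge r-\EE\|\Xout-\cX^0\|_F>r-c\varepsilon=\varepsilon .
\]
This contradicts the hypothesis, so (i) and (ii) hold. Theorem~\ref{thm:upper} then gives \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Fix $k$ and put $M=A_k^*D_kA_k$. If $\cE^0=[e_0]_k$ and $\cN=[y]_k$, then $\cE^t=[e_t]_k$ for random vectors $e_t$, and
\begin{equation}\label{eq:mean}
\EE e_{t+1}=(I-M)\,\EE e_t-A_k^*D_ky,\qquad \|\EE e_t\|^2\le\EE\|\cE^t\|_F^2 .
\end{equation}
First let $y=0$, and let $e_0$ be a unit eigenvector of $M$ with eigenvalue $m$. Then \eqref{eq:hyp} gives $(1-m)^{2t}\le C(1-1/T)^t$ for all $t$, so $(1-m)^2\le1-1/T$. It follows that $\|I-M\|<1$ and $M\succeq I/(2T)$.

Next let $e_0=0$ and let $y$ be arbitrary. By \eqref{eq:mean}, $\EE e_t\to-L_ky$. Hence \eqref{eq:hyp} gives $\|L_ky\|^2\le G\|y\|^2$, which proves \eqref{eq:L}.

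Now let $v$ be a unit vector, and let $A_kv=y+z$ with $z_i=0$ whenever $s_{ik}=0$. We have $\|M^{-1}A_k^*D_k^{1/2}\|^2=\|M^{-1}\|\le2T$, and $w_{ik}\le\bar\theta/s_{ik}$ when $s_{ik}>0$. Thus
\[
\|L_kz\|^2\le2T\|D_k^{1/2}z\|^2\le2\bar\theta T\sum_{i:\,s_{ik}>0}\frac{p_i|z_i|^2}{s_{ik}} .
\]
Since $L_kA_k=I$, we have $v=L_ky+L_kz$. Therefore
\[
1\le(1+c)\,G\|y\|^2+2\bar\theta\Bigl(1+\frac1c\Bigr)T\sum_{i:\,s_{ik}>0}\frac{p_i|z_i|^2}{s_{ik}} .
\]
This holds for every $k$, every $v$ and every such splitting. By Lemma~\ref{lem:split}, the stated pair is $p$-feasible. \qed

\subsection{Remark}\label{sec:real}
The upper bounds apply to real tensors as they stand. The lower bounds also hold when $\tA$ and $\cX^0$ are real and only real inputs are admitted, provided that fixed rules use equal steps at conjugate frequencies $k$ and $k'$. If $k=k'$, then $A_k$ is real and the extremal vectors can be taken real. If $k\ne k'$, replace $[v]_k$ by the real tensor $([v]_k+[\bar v]_{k'})/\sqrt2$, which also satisfies \eqref{eq:embed}.

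Only Lemma~\ref{lem:round} changes. With a real Gaussian vector, the $\xi_j$ are squares of standard normal variables, and $\mathbb P(\xi_j>x)\le e^{-x/2}$. Taking $\phi(x)=(x-2\ln n_1)_+$ gives $\EE\phi(\xi_j)\le2/n_1$. Thus Theorem~\ref{thm:main}(ii) holds for real inputs with $2(1+\ln n_1)$ in place of $1+\ln n_1$.

\end{document}
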